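# How Many Price and Capacity Changes Does It Take to Beat the Best Static Policy in a Queue?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online algorithms for pricing and capacity sizing in a $GI/GI/1$ queue are judged by their regret against the best static price and service rate. The best published bound is $O(\log T)$, and it uses an update at every customer. We ask what is possible with only $L$ changes, made at times of the provider's choosing. Over a nonparametric class of light-tailed distributions, the minimax regret has a sharp transition at $N=\log T/(2\log\log T)$ changes. Below the transition it has order $LT^{1/(L+1)}$. Above it the regret is negative: the learner earns more than a static provider who knows the distributions. We find its exact asymptotics, both for $L\sim\alpha N$ with $\alpha>1$ and for $N\ll L\ll T$. In the latter range it is $-(\kappa/2+o(1))L\log^2(T/L)$ for an explicit constant $\kappa$, and knowing the distributions would not improve it. The least budget $L^*$ that gives negative regret satisfies $\log T/L^*=2\log\log T-\log\log\log T+O(1)$.

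## 1 Introduction

### 1.1 Problem Statement and Methodology

#### 1.1.1 Pricing and capacity sizing with few changes

A provider runs a single-server queue. A fee $p$ brings demand at rate $\lambda(p)$. A service rate $\mu$ costs $c(\mu)$ per unit time, and each customer present costs $h_0$ per unit time. The best static control $x^*=(\mu^*,p^*)$ minimizes
$$f(\mu,p)=h_0\,\mathbb E[Q_\infty(\mu,p)]+c(\mu)-p\lambda(p),\tag{1}$$
where $Q_\infty$ is the stationary number in system.

Chen, Liu and Hong (2020) showed how to learn $x^*$ when the interarrival and service distributions are unknown. Their algorithm, GOLiQ, makes of order $T/\log T$ updates by time $T$ and has regret $O(\log^2T)$. They split the regret in two. The *regret of suboptimality* comes from using the wrong control. The *regret of nonstationarity* comes from the transient that follows each update.

Their analysis treats the second part as an error to be kept small. But this part has a sign, which the provider can influence by choosing when to update. A change of control can therefore serve to use new information, to profit from a transient, or both. We ask: *how should $L$ changes be divided between these uses, and how many are needed before a learner outperforms the informed static optimum?*

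#### 1.1.2 Learning with surges

Clearing a backlog $q$ at net rate $\delta=\mu-\lambda(p)$ costs about $h_0q^2/(2\delta)$. Suppose the provider waits for an unusually large backlog and then applies the highest price and capacity until it clears. We call this a *surge*. It saves an amount of order $q^2$, while its extra operating cost is only of order $q$.

Among $n$ busy periods, the $m$ highest reach a level proportional to $\log(n/m)$. Each well-timed surge thus earns a squared logarithm. Our algorithm, *Surge-based Online Learning in Queue* (SOLiQ), combines surges with infrequent re-estimation of $x^*$.

### 1.2 Advantages, Challenges and Contributions

#### 1.2.1 Chosen vs. scheduled updates

Changes of price or staffing are often costly, so their number matters. If they occur at dates fixed in advance, $\Omega(\log T)$ of them are needed for negative regret (Remark 2). If the provider chooses the dates, $o(\log T)$ suffice.

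#### 1.2.2 Challenges

The lower bounds must cover changes at arbitrary stopping times. A policy might build congestion on purpose, switch many times within one busy period, or keep an estimate longer when later data confirm it. The two uses of the budget also interact, because the change that ends a surge can install a new estimate.

#### 1.2.3 Main contributions

- We determine how negative the regret of nonstationarity can be made, with the exact constant (Theorem 1 and Corollary 1). With known distributions, two changes are worth $(\kappa+o(1))\log^2T$.
- We prove a lower bound for learning that allows adaptive change times and is uniform in $L$ (Theorem 2).
- We show that SOLiQ matches these bounds (Theorems 3 and 4). This gives the threshold $L^*$ and the exact limiting regret above it.

### 1.3 Organization of the paper

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 bounds both parts of the regret from below. Section 5 gives the algorithm and the main theorem. Section 6 works out an example, and Section 7 concludes. The proofs are in the Supplementary Material.

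## 2 Related Literature

Three lines of work are relevant.

**Online learning in queues.** The model, the benchmark and the two-part decomposition are due to Chen, Liu and Hong (2020), who conjectured that their $O(\log^2T)$ bound is optimal. Li, Liang, Chen and Zhang (2023) improved it to $O(\log T)$, using one update per customer and an analysis based on the Poisson equation. To our knowledge this is the best published bound. Chen, Hong and Liu (2023) treat unknown demand. Chen, Hong and Liu (2026) learn congestion-dependent prices over regenerative cycles. These papers do not limit the number of changes. Our estimator uses regenerative stochastic approximation, an idea from Fu (1990) and L'Ecuyer and Glynn (1994).

**Dynamic versus static control.** It is well known that unrestricted state-dependent control can beat static control. Kim and Randhawa (2018) and Bergquist and Elmachtoub (2023) quantify the gap. Lu and Serfozo (1984) show that hysteretic policies are optimal under switching costs, and a surge is a rule of this type. Kanavetas, Koopmans and Spieksma (2026a,b) value temporary control of an $M/M/1$ queue through differences of relative value functions, a device we also use. All of these assume a known model. The exponential decay of busy-period maxima is classical (Kingman 1964; Sadowsky and Szpankowski 1992). We include a short proof because we need it uniformly over a class of distributions.

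**Learning with limited switching.** Cheung, Simchi-Levi and Wang (2017) study pricing with few price changes. Sherman and Koren (2021) study online convex optimization on a switching budget. Closest to us, Chen, Chao and Wang (2020) obtain the rate $T^{1/(L+1)}$ with $L$ price changes in an inventory model. That rate is therefore familiar for fixed $L$. What is new here is the gain from transients, its competition with learning, and the resulting threshold and constants.

## 3 Problem Setting and Algorithm Outline

### 3.1 Model and Assumptions

Let $(U_i)$ and $(V_i)$ be independent i.i.d. sequences of positive variables with mean one. Let $A$ and $S$ be their renewal counting processes. The pair of laws is the *instance* $F$. It is unknown, but belongs to a known class $\mathcal M$. The provider knows $\lambda$, $c$, $h_0>0$ and the horizon $T$.

The control $x(t)=(\mu(t),p(t))$ takes values in $\mathcal B=[\underline\mu,\bar\mu]\times[\underline p,\bar p]$. Service is first-in first-out, and the number in system is
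$$Q(t)=1+A\Big(\int_0^t\lambda(p(s))\,ds\Big)-S\Big(\int_0^t\mu(s)\mathbf 1\{Q(s)>0\}\,ds\Big).$$
A customer arriving at time $t$ pays $p(t-)$. The net cost $\mathcal C(s,t]$ is the integral of $h_0Q+c(\mu)$ over $(s,t]$, minus the fees collected in that interval.

The history $\mathcal F_t$ consists of the arrivals and departures up to $t$ and an independent random seed. A *policy with budget $L$* is an adapted, right-continuous, piecewise constant control with at most $L$ changes before $T$. Its regret is
$$R=\mathbb E\,\mathcal C(0,T]-Tf(x^*).$$

Denote the change times by $\tau_1,\dots,\tau_L$, and put $\tau_0=0$ and $\tau_{L+1}=T$. *Cycle* $k$ is $[\tau_k,\tau_{k+1})$, and its control is $x_k$. For an unused change, set $\tau_k=T$ and $x_k=x_{k-1}$.

Write $\rho(x)=\lambda(p)/\mu$, with range $[\underline\rho,\bar\rho]$. Let $\phi_U$ and $\phi_V$ be the cumulant generating functions of $U$ and $V$. The constants $M,K_0,K_1$ below are common to all $F\in\mathcal M$.

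**Assumption 1 (Demand, cost and stability).** The functions $\lambda$ and $c$ are continuously differentiable, $\lambda$ is positive and non-increasing, $c$ is non-decreasing, and $\lambda(\underline p)<\underline\mu$.

**Assumption 2 (Light tails).**

(a) $U$ and $V$ have no atoms. The mean residual lives $\mathbb E[U-t\mid U>t]$ and $\mathbb E[V-t\mid V>t]$ are at most $M$ whenever defined.

(b) For each $\rho\in[\underline\rho,\bar\rho]$, the equation $\phi_V(a)+\phi_U(-a/\rho)=0$ has a root $a(\rho)>0$, and $\phi_V(a(\rho)+1/M)\le M$.

**Assumption 3 (Convexity and smoothness).** We have $\mu^*\le\bar\mu-1/M$, and for all $x\in\mathcal B$,
$$(x-x^*)^\top\nabla f(x)\ge K_0\|x-x^*\|^2,\qquad\|\nabla f(x)\|\le K_1\|x-x^*\|.$$

Integrating along the segment from $x^*$ to $x$ gives
$$\tfrac{K_0}2\|x-x^*\|^2\le f(x)-f(x^*)\le\tfrac{K_1}2\|x-x^*\|^2.\tag{2}$$

**Assumption 4 (There is something to learn).** The class contains instances $F_s$, $0\le s\le1$, with a common law of $U$ and with $V\sim(1-s)G_0+sG_1$. Their optima satisfy
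$$|s-s'|/M\le\|x^*(F_s)-x^*(F_{s'})\|\le M|s-s'|.$$

**Remark 1.** Assumptions 1 and 3 are those of Chen, Liu and Hong (2020), with $\mu^*$ kept away from its upper limit. Assumption 2 is stronger than their light-tail condition. Assumption 4 is used only for lower bounds. Section 6 gives a class satisfying all four.

Define
$$\bar x=(\bar\mu,\bar p),\qquad\psi(x)=\frac{h_0}{2(\mu-\lambda(p))},\qquad\theta(\rho)=\phi_V(a(\rho)),$$
and write $\theta(x)$ for $\theta(\rho(x))$. The function $\psi$ is Lipschitz and is smallest at $\bar x$. The constant in our results is
$$\kappa=\kappa_F=\frac{\psi(x^*)-\psi(\bar x)}{\theta(x^*)^2}.\tag{3}$$

Throughout, $C$ denotes a constant that may change between occurrences. It depends only on $\mathcal B,\lambda,c,h_0,M,K_0,K_1$. All error terms are uniform over $\mathcal M$.

### 3.2 Outline of SOLiQ

Call time $0$ and each arrival to an empty system a *regeneration*. The interval between consecutive regenerations is a *tour*. The algorithm works in stages, each with three steps.

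1. Run a prescribed number of tours under the current estimate of $x^*$.
2. Make a prescribed number of surges, lowering the trigger level gradually until they have occurred.
3. Install a new estimate at a regeneration.

Because the trigger descends, the algorithm never has to estimate $\theta$.

### 3.3 System Dynamics

Let $\tau^+$ be the first regeneration strictly after $\tau$. The *height* of a tour is the largest value of $Q$ in it.

**Lemma 1 (Uniform boundedness).** The following hold under every policy.

(a) For each finite stopping time $\tau$ there is $D_\tau\ge0$ with $\mathbb E[D_\tau^k\mid\mathcal F_\tau]\le C_k$ for all $k$, such that $Q\le Q(\tau)+D_\tau$ on $[\tau,\tau^+]$. The length of $(\tau,\tau^+]$ and the number of arrivals in it are both at most $(1+Q(\tau))D_\tau$.

(b) For bounded stopping times $\tau\le\tau'$, the expected number of arrivals in $(\tau,\tau']$, given $\mathcal F_\tau$, is at most $C(1+\mathbb E[\tau'-\tau\mid\mathcal F_\tau])$.

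(c) $\mathbb E\,Q(t)^2\le C$ for every deterministic $t$.

**Lemma 2 (Height of a tour).** The function $\theta$ is $C$-Lipschitz and takes values in $[1/C,C]$. Under a constant control with traffic intensity $\rho$, the height $H$ of a tour satisfies
$$e^{-\theta(\rho)b-C\sqrt b}\le\mathbb P(H\ge b)\le Ce^{-\theta(\rho)b},\qquad b\ge1.$$
Under an arbitrary policy, the upper bound holds with $\rho=\bar\rho$, conditionally on the history at the start of the tour.

In particular, $1/C\le\kappa\le C$.

## 4 Regret Analysis

**Separation of regret.** Following Chen, Liu and Hong (2020), write $R=R_1+R_2$, where
$$R_1=\mathbb E\Big[\mathcal C(0,T]-\int_0^Tf(x(t))\,dt\Big],\qquad R_2=\mathbb E\sum_{k=0}^Lr_k,$$
and $r_k=(f(x_k)-f(x^*))(\tau_{k+1}-\tau_k)$. This section bounds both terms from below, for every policy.

### 4.1 Regret of Nonstationarity

Fix $\varepsilon\in(0,1)$. A control or cycle is *near* if its control is within distance $\varepsilon$ of $x^*$, and *far* otherwise. A change from a near control to a far one is an *exit*.

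**Theorem 1 (Regret of nonstationarity).** Let $1\le L\le T$ and $\ell=\log(1+T/L)$. Every policy with budget $L$, even one that knows $F$, satisfies
$$R_1\ge-C\ell^2\,\mathbb E\sum_{k=0}^L\|x_k-x^*\|-CL\ell^{5/3}.\tag{4}$$
Moreover, there is $\ell_0(\varepsilon)$ such that for $\ell\ge\ell_0(\varepsilon)$,
$$R_1\ge-\kappa\,\mathbb E\sum_{\text{exits }\tau_k}\log^2(1+\tau_k/L)-C\varepsilon L\ell^2-\varepsilon R_2.\tag{5}$$
The constant $C$ does not depend on $\varepsilon$.

Thus only exits earn anything at leading order, and an early exit earns less than a late one.

#### 4.1.1 Roadmap of the proof of Theorem 1

Let $Z(t)$ consist of $Q(t)$ and the elapsed parts of the current $U$ and $V$. Let $g_x(z)$ be the expected net cost from state $z$ until the next regeneration under the constant control $x$, minus $f(x)$ times the expected duration. Put
$$J_k=g_{x_k}(Z(\tau_k))-g_{x_{k-1}}(Z(\tau_k)),\qquad1\le k\le L.$$

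**Lemma 3 (Value of a change).**

(a) For stopping times $\sigma\le\sigma'\le T$, the quantities
$$\mathcal C(\sigma,\sigma']-\int_\sigma^{\sigma'}f(x(t))\,dt\quad\text{and}\quad g_{x(\sigma)}(Z(\sigma))-g_{x(\sigma')}(Z(\sigma'))+\sum_{\sigma<\tau_k\le\sigma'}J_k$$
have the same conditional expectation given $\mathcal F_\sigma$.

(b) The function $g_x$ vanishes at regenerations. If $z$ has queue length $q$, then $|g_x(z)-\psi(x)q^2|\le C(1+q)^{5/3}$.

Together with Lemma 1(c), this gives
$$\Big|R_1-\mathbb E\sum_{k=1}^LJ_k\Big|\le C.\tag{6}$$

The proof of Theorem 1 then has three steps. We first discard changes made after a tour has become exceptionally high. Summation by parts next bounds the gain in each tour by the queue length at its first change. Finally, Lemma 2 bounds that queue length.

### 4.2 Regret of Suboptimality

Draw $\omega$ uniformly from $[0,\pi]$, and use the instance $F_s$ with $s=s(\omega)=\frac12+\frac14\cos\omega$. Let $\bar{\mathbb E}$ denote expectation over both $\omega$ and the queue.

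**Theorem 2 (Regret of suboptimality).** For every policy with budget $L$, there are variables $\zeta_k\ge0$ with $\bar{\mathbb E}\zeta_k\le C$ such that
$$\log\frac{1+\tau_{k+1}}{1+\tau_k}\le\log(1+r_k)+\zeta_k,\qquad0\le k\le L.\tag{7}$$
Consequently,
$$\sup_{F\in\mathcal M}R_2\ge(L+1)\big(T^{1/(L+1)}/C-1\big).\tag{8}$$

**Remark 2 (Scheduled changes).** If the $\tau_k$ are deterministic, Lemmas 1(c) and 3 give $R_1\ge-CL$. By (8), non-positive regret on all of $\mathcal M$ then requires $L=\Omega(\log T)$.

## 5 SOLiQ for the $GI/GI/1$ Queue

### 5.1 An Estimator of the Static Optimum

After $n$ tours, the provider can recover at least $n$ pairs $(U_i,V_i)$ from the history. These can be replayed offline under any control, so gradient steps need not use up changes.

We use the gradient formula of Chen, Liu and Hong (2020, Lemma 5). It applies under Assumptions 1 and 2(a). Let $W_\infty$ be a stationary customer's waiting time, and let $X_\infty$ be the age of the busy period at that customer's arrival. Then $\nabla f(x)=\Gamma(x,\mathbb E[W_\infty+X_\infty])$, where
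$$\Gamma(x,w)=\Big(c'(\mu)-h_0\rho(x)\big(w+\tfrac1\mu\big),\;-\lambda(p)-p\lambda'(p)+h_0\lambda'(p)\big(w+\tfrac1\mu\big)\Big).$$

Fix $z_1\in\mathcal B$. At step $k$, simulate one tour under $z_k$ from the next unused pairs. Let $\Gamma_k$ be the sum of $\Gamma(z_k,W+X)$ over its customers. Set
$$z_{k+1}=\Pi_{\mathcal B}\big(z_k-\Gamma_k/(K_0k)\big),$$
where $\Pi_{\mathcal B}$ is Euclidean projection.

Let $\bar\nu$ be the uniform bound from Lemma 1 on the mean number of customers in a tour, and put $k(n)=\lfloor n/(2\bar\nu)\rfloor$. Define $\hat x(n)=z_{k(n)+1}$ if the first $k(n)$ steps use at most $n$ pairs. Otherwise set $\hat x(n)=z_1$.

**Lemma 4 (Estimation error).** $\mathbb E\|\hat x(n)-x^*\|^2\le C/n$ for all $n\ge1$.

### 5.2 The Algorithm and Its Regret

> **Algorithm 1 (SOLiQ).** Input: $y_0\in\mathcal B$, and integers $n_j\ge1$ and $m_j\ge0$ for $1\le j\le K$.
>
> For $j=1,\dots,K$:
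>
> 1. Run $n_j$ tours under $y_{j-1}$.
> 2. If $m_j\ge1$, put $\ell_j=\log(n_j/m_j)$ and $b_j=\lceil\ell_j\log\ell_j\rceil$. For each $b=b_j,b_j-1,\dots,2$ in turn, run $\lfloor n_j/b_j\rfloor$ tours. Start each under $y_{j-1}$, and switch to $\bar x$ for the rest of the tour if $Q$ reaches $b$. End this step early once $m_j$ such surges are complete.
> 3. Set $y_j=\hat x(n_j)$.
>
> Then keep $y_K$. The whole procedure stops at time $T$.

If all $m_j$ surges occur, the change that ends the last one also installs $y_j$. Stage $j$ therefore uses at most $\max(1,2m_j)$ changes.

**Theorem 3 (Regret bound for Algorithm 1).** Put $n_0=1$ and $n_{K+1}=T$. For every $\varepsilon>0$ there is $\Lambda$ with the following property. Suppose that every stage with $m_j\ge1$ satisfies
$$n_{j-1}\ge\Lambda,\qquad n_j\ge\Lambda m_j,\qquad n_1+\dots+n_j\le T/\Lambda.\tag{9}$$
Then, for every $F\in\mathcal M$,
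$$R\le C\sum_{j=1}^{K+1}\frac{n_j}{n_{j-1}}-(1-\varepsilon)\kappa\sum_{j:\,m_j\ge1}m_j\ell_j^2.\tag{10}$$
If $x^*$ is used in place of every $y_j$, the first sum can be replaced by $1$ and the first condition in (9) can be dropped.

**Corollary 1 (Known distributions).** Suppose $F$ is known and $T/L\to\infty$, with $L\ge2$ even or $L\to\infty$. Then the least regret achievable with budget $L$ is $-(\kappa/2+o(1))L\log^2(T/L)$.

For unknown distributions, define
$$R^*(T,L)=\inf_{\text{budget }L}\ \sup_{F\in\mathcal M}\frac R{\kappa_F},\qquad N=\frac{\log T}{2\log\log T}.$$
Dividing by $\kappa_F$ affects neither signs nor orders of magnitude. It asks a single policy to attain each instance's own constant. Let
$$\Phi(\alpha)=\begin{cases}\dfrac{1-(2-\alpha)^3}3,&1\le\alpha\le2-1/\sqrt2,\\[2mm]\dfrac{\alpha-1}2+\dfrac{\sqrt2-1}6,&\alpha\ge2-1/\sqrt2.\end{cases}$$

**Theorem 4 (Minimax regret).** Under Assumptions 1–4, the following hold as $T\to\infty$.

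(i) If $1\le L\le\alpha N$ for a fixed $\alpha<1$, then $R^*(T,L)=\Theta\big(LT^{1/(L+1)}\big)$.

(ii) If $L/N\to\alpha\in(1,\infty)$, then $R^*(T,L)=-(\Phi(\alpha)+o(1))\,N\log^2T$.

(iii) If $L/N\to\infty$ and $L=o(T)$, then $R^*(T,L)=-(\frac12+o(1))\,L\log^2(T/L)$.

(iv) The least $L\ge1$ with $R^*(T,L)<0$ is
$$L^*(T)=\frac{\log T}{2\log\log T-\log\log\log T+O(1)}.$$

**Remark 3 (The shape of $\Phi$).** About $N$ changes must be spent on learning, at times $T^u$ with $u$ spread evenly over $[0,1]$. A surge placed just before one of these updates costs one extra change and earns $\kappa u^2\log^2T$. A separate late surge costs two changes and earns $\kappa\log^2T$. The first option is better exactly when $u>1/\sqrt2$, which explains the two branches.

## 6 An Example

Chen, Liu and Hong (2020) study an $M/M/1$ queue with
$$\lambda(p)=\frac{10}{1+e^{p-4.1}},\qquad c(\mu)=0.1\mu^2,\qquad h_0=1.$$
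They report that $f$ is strongly convex on $\mathcal B=[6.7,10]\times[3.7,5]$, with $x^*\approx(7.10,4.02)$. Here $a(\rho)=1-\rho$ and $\theta(\rho)=\log(1/\rho)$, so (3) gives $\kappa\approx2.0$.

To build a class, start from any $M/M/1$ model satisfying Assumption 1 whose objective is smooth and strongly convex, with an interior minimizer. Keep Poisson arrivals. Let $V$ be Erlang-2 with probability $\eta s$ and exponential otherwise, where $\eta>0$ is small and fixed. The Pollaczek–Khinchine formula gives
$$f_s=f_0+s\tilde f,\qquad\tilde f(x)=-\frac{h_0\eta\,\rho(x)^2}{4(1-\rho(x))}.$$

Assumption 3 persists for small $\eta$. The mean residual lives are at most $1$. The root $a(\rho)$ exists and stays away from $1$, because $\mathbb Ee^{aV}\ge(1-\eta)/(1-a)$. This gives Assumption 2.

Finally, $\nabla f_{s'}(x^*(F_s))=(s'-s)\nabla\tilde f(x^*(F_s))$, and $\|\nabla\tilde f\|$ is bounded above and away from zero. The two inequalities of Assumption 3 now give Assumption 4. Any other instances satisfying Assumptions 2 and 3 with common constants may be added to the class.

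## 7 Conclusion

The transients caused by updates can pay for the whole cost of learning. About $\log T/(2\log\log T)$ changes are necessary and sufficient for this. With a budget of larger order, but still $o(T)$, ignorance of the distributions costs nothing at leading order.

The results are asymptotic, and we make no claim about their accuracy at moderate horizons. In the window $L/N\to1$ we locate the change of sign, but do not give the exact asymptotics of the regret. Unknown demand and heavy-tailed service times are not covered.

# SUPPLEMENTARY MATERIAL

## 8 Proofs

### 8.1 Proof of Lemma 1

Iterating the inequality $\int_t^\infty\mathbb P(U>s)\,ds\le M\,\mathbb P(U>t)$ gives $\mathbb E[(U-t)^k\mid U>t]\le k!M^k$. The same holds for $V$.

Given $\mathcal F_\tau$, the unused parts of the two sequences generate delayed renewal processes $A^\tau$ and $S^\tau$. Their delays and increments have uniformly bounded moments. The usual moment bound for renewal counts gives $\mathbb E[|A^\tau(s)-s|^k\mid\mathcal F_\tau]\le C_k(1+s)^{k/2}$, and likewise for $S^\tau$. Put
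$$\Xi_\tau=1+\sup_{s\ge0}\frac{|A^\tau(s)-s|+|S^\tau(s)-s|}{(1+s)^{2/3}}.$$
Summing over integer $s$ with $k>6$, and using monotonicity between integers, shows that every conditional moment of $\Xi_\tau$ is bounded.

(a) Suppose the queue has not emptied since $\tau$, and $s$ units of work have been done since then. The arrival clock has advanced by at most $\bar\rho s$. Young's inequality gives
$$Q\le Q(\tau)+A^\tau(\bar\rho s)-S^\tau(s)\le Q(\tau)-\tfrac12(1-\bar\rho)s+C\Xi_\tau^3.\tag{11}$$
So the queue empties at some $s\le C(Q(\tau)+\Xi_\tau^3)$. This takes time at most $s/\underline\mu$ and involves at most $2\Xi_\tau(1+s)$ arrivals. The idle period that follows lasts at most $U'/\lambda(\bar p)$, where $U'$ is a residual of $U$. Take $D_\tau=C(\Xi_\tau^4+U')$.

(b) Attach to each arrival in $(\tau,\tau']$ the variable $U_i$ that starts at that arrival. It has mean one and is independent of the past. The expected sum of these variables therefore equals the expected number of arrivals. The sum is at most $\lambda(\underline p)(\tau'-\tau)$ plus the residual at $\tau'$, whose conditional mean is at most $M$.

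(c) By (b), the expected number of tours starting in $(t-n-1,t-n]$ is at most $C$. By (a), each contributes at most $\mathbb E[(1+D)^2\mathbf 1\{2D\ge n\}]\le C(1+n)^{-2}$ to $\mathbb E\,Q(t)^2$, conditionally on its start. Sum over $n\ge0$. ∎

### 8.2 Proof of Lemma 2

**Regularity.** Write $a=a(\rho)$, $\theta=\theta(\rho)$ and $\chi(t)=\phi_V(t)+\phi_U(-t/\rho)$. Jensen's inequality gives $a\le\theta\le M$.

For $0\le t\le a$, tilt the laws of $V$ and $U$ by $e^{tV}$ and $e^{-tU/\rho}$. By Assumption 2, the tilted second moments are at most $C$. Hence $0\le\chi''\le C$ on $[0,a]$. Also $\chi(0)=\chi(a)=0$ and $\chi'(0)\le1-1/\bar\rho<0$. It follows that $a\ge1/C$ and $\min_{[0,a]}\chi\le-1/C$. Convexity then gives $\chi'(a)\ge1/C$. Implicit differentiation shows that $a$ and $\theta$ have bounded derivatives in $\rho$.

**Upper bound.** Suppose the traffic intensity stays at most $\rho$, and $H\ge b$ for an integer $b\ge2$. Then for some $n\ge0$,
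$$Y_n:=\sum_{i=1}^{n+1}V_i-\frac1\rho\sum_{i=1}^{n+b-1}U_i\ge0.$$
The sequence $e^{aY_n}$ is a nonnegative martingale with mean $e^{-\theta(b-2)}$. The maximal inequality gives the bound.

**Lower bound.** For integers $b,n\ge1$, put
$$Y=\sum_{i=1}^nV_i-\frac1\rho\sum_{i=1}^{n+b}U_i.$$
If $Y>0$, customer $n$ is still present when customer $n+b+1$ arrives. Customer $n$ belongs to one of the first $n$ tours, so $\mathbb P(Y>0)\le n\,\mathbb P(H\ge b)$.

Tilt all the variables in $Y$ at $t=a$, obtaining a law $\tilde{\mathbb P}$. Then
$$\frac{d\mathbb P}{d\tilde{\mathbb P}}=e^{-aY-\theta b},\qquad\tilde{\mathbb E}Y=n\chi'(a)-b\,\tilde{\mathbb E}U/\rho.$$
Choose the least $n$ with $\tilde{\mathbb E}Y\ge C_1\sqrt b$. Then $\tilde{\mathbb E}Y\le C_1\sqrt b+C$, and both $n$ and the tilted variance of $Y$ are at most $C(1+C_1)b$.

For a large constant $C_1$, Chebyshev's inequality gives $\tilde{\mathbb P}(0<Y\le2C_1\sqrt b+C)\ge1/2$. Thus $\mathbb P(Y>0)\ge e^{-\theta b-C\sqrt b}$. The factor $1/n$ is absorbed in the exponent. ∎

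### 8.3 Proof of Lemma 3

First take a constant control $x$, and center costs by subtracting $f(x)$ per unit time. By the renewal-reward theorem, a complete tour has centered cost of mean zero. So $g_x$ vanishes at regenerations.

(a) Compute the conditional mean of the centered cost over $(\sigma,\sigma'^+]$ in two ways. Splitting at $\sigma'$ gives the mean centered cost over $(\sigma,\sigma']$ plus the mean of $g_x(Z(\sigma'))$. Splitting at $\sigma^+$ gives $g_x(Z(\sigma))$ plus the contribution of the complete tours that start in $(\sigma,\sigma']$. That contribution is zero by Wald's identity. This proves (a) for a constant control.

For a general policy, apply this to the part of each cycle that lies between $\sigma$ and $\sigma'$. To do so, imagine the cycle's control kept in force after the cycle ends. Then sum over cycles.

(b) The case $q=0$ follows from Lemma 1(a). For $q\ge1$, let $\sigma$ be the emptying time and let $\delta=\mu-\lambda(p)$. On $[0,\sigma]$ we have $Q(t)=q-\delta t+\Delta(t)$, with $|\Delta(t)|\le C\Xi(1+t)^{2/3}$. Since $Q(\sigma)=0$,
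$$\int_0^\sigma Q(t)\,dt=\frac{q^2}{2\delta}-\frac{\Delta(\sigma)^2}{2\delta}+\int_0^\sigma\Delta(t)\,dt.$$
By (11), $\sigma\le C(q+\Xi^3)$. The last two terms therefore have expected absolute value at most $C(1+q)^{5/3}$. All other parts of $g_x$ are $O(1+q)$ by Lemma 1(a). ∎

### 8.4 Proof of Theorem 1

**Step 1: removing very high tours.** Put $B=2+\lceil2\ell/\theta(\bar\rho)\rceil\le C\ell$. If a tour first reaches $B$ at a time $\sigma<T$, call $(\sigma,\sigma^+\wedge T]$ an *overflow interval*.

The expected number of tours starting by time $T$ is at most $C(1+T)\le CLe^\ell$. By Lemma 2, the expected number of overflow intervals is at most $CLe^{-\ell}$.

Apply Lemma 3(a) to one overflow interval. By Lemmas 1(a) and 3(b), the sum of its $J_k$ has conditional mean at most $CB^2$ in absolute value, however many changes it contains. All overflow intervals together thus contribute $O(L)$ to (6).

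Set $q_k=0$ if $\tau_k$ lies in an overflow interval, is a regeneration, or equals $T$. Otherwise set $q_k=Q(\tau_k)$, which is at most $B$. By (6) and Lemma 3(b),
$$R_1\ge-\mathbb EI-CL\ell^{5/3},\qquad I=\sum_{k=1}^L\big(\psi(x_{k-1})-\psi(x_k)\big)q_k^2.\tag{12}$$
Since $\psi$ is Lipschitz, (4) follows.

**Step 2: reducing each tour to its first change.** Tours that use only near controls contribute at most $C\varepsilon L\ell^2$ to $I$ in total.

Consider any other tour that has changes strictly inside it and before $T$. Let these changes be numbered $i,\dots,j$, and put $e_k=\psi(x_k)-\psi(\bar x)\ge0$. The tour's contribution to $I$ is
$$e_{i-1}q_i^2+\sum_{k=i}^{j-1}e_k(q_{k+1}^2-q_k^2)-e_jq_j^2.$$

If $q_{k+1}>0$, then neither $\tau_{k+1}$ nor $\tau_k$ lies in an overflow interval. Lemma 1(a) then gives $q_{k+1}\le q_k+D_{\tau_k}$. So in all cases $q_{k+1}^2-q_k^2\le2BD_{\tau_k}$. The middle sums therefore have total expectation at most $CL\ell$. The last term is non-positive.

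It remains to bound the terms $e_{i-1}q_i^2$, of which there are at most $L$.

**Step 3: bounding the first change.** Let a tour start at time $\beta$ under the control $y$. Let $H$ be the height it would reach if $y$ were kept throughout. At its first change, $x_{i-1}=y$ and $q_i\le\min(H,B)$. Lemma 2 applies to $H$ given $\mathcal F_\beta$.

*Case 1: $y$ is far.* By (2), the expected time spent in far cycles is at most $CR_2/\varepsilon^2$. By Lemma 1(b), the expected number of tours starting in far cycles is at most $C(L+R_2/\varepsilon^2)$. Split according to whether $H\le\varepsilon\ell$. The expected total contribution of these tours is at most
$$C\varepsilon^2L\ell^2+C\ell^2e^{-\varepsilon\ell/C}(L+R_2/\varepsilon^2).$$
For large $\ell$, this is at most $C\varepsilon L\ell^2+\varepsilon R_2$.

*Case 2: $y$ is near.* Call a tour *exceptional* if $\theta(y)H>\log(1+\beta/L)+\varepsilon\ell$. By Lemmas 1(b) and 2, the expected number of exceptional tours starting by time $T$ is at most
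$$Ce^{-\varepsilon\ell}\sum_{n=0}^{\lfloor T\rfloor}\frac1{1+n/L}\le CL\ell e^{-\varepsilon\ell}.$$
Each contributes at most $CB^2$. For large $\ell$, their expected total is at most $\varepsilon L\ell^2$.

Every remaining tour starts near and later uses a far control, so it contains an exit $\tau_k\ge\beta$. Since $\psi$ and $1/\theta$ are Lipschitz,
$$e_{i-1}q_i^2\le\kappa\log^2(1+\tau_k/L)+C\varepsilon\ell^2.$$
Different tours contain different exits. Summing and substituting in (12) proves (5). ∎

### 8.5 Proof of Theorem 2

Fix $k$, and let $n$ be the number of services completed by time $\tau_k$.

**The posterior density is at most $e\sqrt{n+1}$.** The laws of the $U_i$ and of the seed do not depend on $s$. Up to a factor free of $s$, the likelihood at the stopping time $\tau_k$ is a product of at most $n+1$ factors. There is one density, with respect to $G_0+G_1$, for each completed service. There is one survival probability for a service in progress.

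Each factor has the form $(1-s)a_0+sa_1$ with $a_0,a_1\ge0$. For $s\in[1/4,3/4]$, its logarithmic derivative in $s$ is at most $4$ in absolute value. So the log-likelihood satisfies $|\mathcal L''(\omega)|\le2(n+1)$.

The function $\mathcal L$ is even and $2\pi$-periodic. Its maximizer $\omega_0$ on $[0,\pi]$ is therefore a critical point, and
$$\mathcal L(\omega)\ge\mathcal L(\omega_0)-(n+1)(\omega-\omega_0)^2.$$
Integrating $e^{\mathcal L}$ over a subinterval of $[0,\pi]$ of length $(n+1)^{-1/2}$ adjacent to $\omega_0$ proves the claim.

**The control is rarely very accurate.** Choose $\hat\omega\in[0,\pi]$, measurably in $x_k$, to minimize $\|x_k-x^*(F_{s(\hat\omega)})\|$. The triangle inequality and Assumption 4 give $\|x_k-x^*\|\ge|\cos\omega-\cos\hat\omega|/C$. Concavity of the sine on $[0,\pi]$ gives $|\cos\omega-\cos\hat\omega|\ge\frac12|\omega-\hat\omega|\sin\omega$. By (2),
$$\Delta_k:=f(x_k)-f(x^*)\ge(\omega-\hat\omega)^2\sin^2\omega/C.$$

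Define $\zeta_k=\log^+\big(1/((1+\tau_k)\Delta_k)\big)$. Then
$$\zeta_k\le C+2\log\frac1{\sin\omega}+\log^+\frac1{(n+1)(\omega-\hat\omega)^2}+\log^+\frac{n+1}{1+\tau_k}.$$
The second term is integrable under the prior. The third has bounded mean, because the posterior probability of $\sqrt{n+1}\,|\omega-\hat\omega|\le t$ is at most $2et$. The fourth has bounded mean, because $n\le S(\bar\mu\tau_k)\le C\Xi_0(1+\tau_k)$. Thus $\bar{\mathbb E}\zeta_k\le C$.

Finally,
$$\frac{1+\tau_{k+1}}{1+\tau_k}=1+\frac{r_k}{(1+\tau_k)\Delta_k}\le(1+r_k)e^{\zeta_k},$$
which is (7). Summing over $k$ and applying Jensen's inequality gives
$$\frac{\log(1+T)}{L+1}\le\log\Big(1+\frac{\bar{\mathbb E}\sum_kr_k}{L+1}\Big)+C.$$
This implies (8). ∎

### 8.6 Proof of Lemma 4

Run the recursion on the infinite sequence of pairs. Let $\nu_k$ be the number of customers in simulated tour $k$. This is also the number of pairs that the tour uses. It is a stopping time for those pairs, so each tour starts with fresh data.

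The map $\Gamma(x,\cdot)$ is affine. The regenerative formula for stationary means therefore gives
$$\mathbb E[\Gamma_k\mid z_k]=\mathbb E[\nu_k\mid z_k]\,\nabla f(z_k).$$
Each $W+X$ is at most the length of the tour, so Lemma 1(a) gives $\mathbb E\|\Gamma_k\|^2\le C$. Since $\nu_k\ge1$, Assumption 3 yields
$$\mathbb E\|z_{k+1}-x^*\|^2\le(1-2/k)\,\mathbb E\|z_k-x^*\|^2+C/k^2.$$
By induction from $k=2$, $\mathbb E\|z_k-x^*\|^2\le C/k$.

The $\nu_k$ have conditional means at most $\bar\nu$ and bounded conditional variances. By Chebyshev's inequality, the first $k(n)$ steps use more than $n$ pairs with probability at most $C/n$. The lemma follows because $\mathcal B$ is bounded. ∎

### 8.7 Proof of Theorem 3

**Cost of learning.** Stage $j$ has at most $2n_j$ tours. Given the history at its start, its expected length is at most $Cn_j$. By Lemma 4 and (2), the time spent under $y_{j-1}$ adds at most $Cn_j/n_{j-1}$ to $R_2$. The time after stage $K$ adds at most $CT/n_K$.

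**Effect of a surge.** Every change other than the start of a surge occurs at a regeneration, and so has $J_k=0$. A surge in stage $j$ has conditional expected length at most $Cb_j$. If it starts before $T$ at level $b$, its combined contribution to $R_2$ and to (6) is at most
$$-\big(\psi(y_{j-1})-\psi(\bar x)\big)b^2+Cb_j^{5/3}.\tag{13}$$
The first term is never positive. The second is $o(\ell_j^2)$ as $\Lambda\to\infty$.

**The surges occur at high levels.** Fix a small $\eta>0$ and put $b^\circ=\lceil(1-\eta)\ell_j/\theta(x^*)\rceil$. For large $\Lambda$ we have $2\le b^\circ\le b_j$.

By Lemma 4, $\|y_{j-1}-x^*\|\le\eta^2$ except with probability at most $C/(\eta^4\Lambda)$. On this event, and for large $\Lambda$, Lemma 2 shows that a tour under $y_{j-1}$ reaches $b^\circ$ with probability at least $e^{-(1-\eta/2)\ell_j}$.

At least $m_je^{\ell_j}/(2b_j)$ tours are allotted to the trigger $b^\circ$. If all were run, the number of surges among them would be conditionally binomial, with mean at least $m_je^{\eta\ell_j/2}/(2b_j)$. By Chebyshev's inequality, all $m_j$ surges occur at levels at least $b^\circ$, with probability tending to one as $\Lambda\to\infty$.

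By Markov's inequality and (9), the stage ends before $T$ except with probability at most $C/\Lambda$.

Hence, for large $\Lambda$, the expected sum of (13) over stage $j$ is at most $-(1-C\eta)\kappa m_j\ell_j^2$. Take $\eta$ small and sum over stages. If every $y_j$ equals $x^*$, there is no learning cost and Lemma 4 is not needed. ∎

### 8.8 Proof of Corollary 1

Two consecutive changes cannot both be exits, so there are at most $\lceil L/2\rceil$ exits. Since $R_2\ge0$ and $\varepsilon$ is arbitrary, (5) gives
$$R\ge-(\kappa+o(1))\lceil L/2\rceil\log^2(T/L).\tag{14}$$
For the upper bound, use the last statement of Theorem 3 with $K=1$, $m_1=\lfloor L/2\rfloor$ and $n_1=\lceil T/\log(T/L)\rceil$. ∎

### 8.9 Proof of Theorem 4

We use two elementary facts. First, (7) implies that for every $\gamma\ge1$,
$$\log\frac{1+\tau_{k+1}}{1+\tau_k}\le\log\gamma+\frac{1+r_k}\gamma+\zeta_k.\tag{15}$$
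Second, if a set $\mathcal S$ of cycles has total length $T_{\mathcal S}$, then
$$\sum_{k\in\mathcal S}\log\frac{1+\tau_{k+1}}{1+\tau_k}\le\log(1+T_{\mathcal S}),\tag{16}$$
because $1/(1+t)$ is decreasing.

**Part (i).** Take $K=L$, $n_j=\lceil T^{j/(K+1)}\rceil$ and all $m_j=0$. Then (10) gives the upper bound.

For the lower bound, (4) gives $R_1\ge-CL\log^2T$. This is negligible against (8), because $T^{1/(L+1)}\ge(\log T)^{2/\alpha-o(1)}$.

**Part (ii), upper bound.** Put $u=\max(2-\alpha,1/\sqrt2)$, so that
$$\Phi(\alpha)=\frac{1-u^3}3+\frac{\alpha-2+u}2.$$
For $0<\varepsilon<\min(1,\alpha-1)$, choose
$$K=\lceil(1+\varepsilon)N\rceil,\qquad n_j=\lceil T^{j/(K+1)}\rceil,\qquad P=\min\{L-K,\lfloor(1-1/\sqrt2)K\rfloor\}.$$
Give one surge to each of the last $P$ stages, and a further $\lfloor(L-K-P)/2\rfloor$ surges to stage $K$. This uses at most $L$ changes.

We have $T^{1/(K+1)}=(\log T)^{2/(1+\varepsilon)+o(1)}$. So (9) holds for large $T$, and the first sum in (10) is $o(N\log^2T)$. The second sum is
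$$(1+o(1))\log^2T\,\Big[K\int_{1-P/K}^1t^2\,dt+\frac{L-K-P}2\Big]=\big(\Phi(\alpha)+O(\varepsilon)+o(1)\big)N\log^2T.$$
Let $\varepsilon\downarrow0$.

**Part (ii), lower bound.** It suffices to consider policies with $R\le0$ on all of $\mathcal M$. By (4), these satisfy $R_2\le CL\log^2T$.

Fix $\varepsilon\in(0,1)$ and pass to logarithmic time:
$$t_k=\frac{\log(1+\tau_k)}{\log(1+T)},\qquad d_k=t_{k+1}-t_k,\qquad d=\frac{2\log\log T}{\log(1+T)}\sim\frac1N.$$
By (2), the expected time in far cycles is $O(\varepsilon^{-2}\log^3T)$. Apply (16) and Jensen's inequality to the far cycles, and apply (15) with $\gamma=\log^2T$ to all cycles. Since $L=o(\log T)$, we obtain
$$\bar{\mathbb E}\sum_{k\text{ far}}d_k=o(1),\qquad\bar{\mathbb E}\sum_{k=0}^L(d_k-d)^+=o(1).\tag{17}$$

With $u$ as above, define $w(t)=u^2-(t^2-u^2)^+$ on $[0,1]$. This function is $2$-Lipschitz. It takes values in $[0,1]$ because $u^2\ge1/2$. Therefore
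$$\int_{t_k}^{t_{k+1}}w\le d\,w(t_{k+1})+2d^2+(d_k-d)^+.$$
Sum this over near cycles, and bound the integral over each far cycle by $d_k$. By (17) and $Ld^2\to0$,
$$\bar{\mathbb E}\sum_{k\text{ near}}w(t_{k+1})\ge N\Big(\int_0^1w-o(1)\Big).\tag{18}$$

Each exit ends a near cycle and begins a far one. Hence
$$\sum_{\text{exits }\tau_k}t_k^2\le u^2\,\#\{\text{far cycles}\}+\sum_{k\text{ near}}(t_{k+1}^2-u^2)^+=u^2(L+1)-\sum_{k\text{ near}}w(t_{k+1}).$$
By (18), the expectation of the right side is at most $N\big(u^2\alpha-\int_0^1w+o(1)\big)$. Moreover,
$$u^2\alpha-\int_0^1w=\frac{1-u^3}3+u^2(\alpha-2+u)=\Phi(\alpha),$$
since either $\alpha-2+u=0$ or $u^2=1/2$.

Now add $R_2$ to (5), divide by $\kappa$, and average over $\omega$. This gives
$$\sup_{F\in\mathcal M}\frac R{\kappa_F}\ge-\big(\Phi(\alpha)+C\alpha\varepsilon+o(1)\big)N\log^2T.$$
Let $\varepsilon\downarrow0$.

**Part (iii).** The lower bound is (14). For the upper bound, put $\ell=\log(T/L)$ and choose
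$$K=\lceil2N\rceil,\qquad n_j=\lceil(T/\ell)^{j/K}\rceil,\qquad m_K=\lfloor(L-K)/2\rfloor,$$
with all other $m_j=0$. This uses at most $L$ changes, and (9) holds for large $T$. Also $m_K\sim L/2$ and $\ell_K\sim\ell$.

The first sum in (10) is $O(N\log T)$. This is $o(L\ell^2)$: the function $L\mapsto L\log^2(T/L)$ increases for $L\le T/e^2$, so $L\ell^2\ge N\log^2(T/N)$.

**Part (iv), upper bound on $L^*$.** From now on write $\ell=\log T$. Let $K$ be the least positive integer with $T^{1/(K+1)}\le\varepsilon_0\ell^2/\log\ell$, where $\varepsilon_0$ is a small constant. Take $n_j=\lceil T^{j/(K+1)}\rceil$ and $m_K=\lceil K/\log\ell\rceil$, with all other $m_j=0$.

Then $K\sim N$, and (9) holds for large $T$. By (10),
$$R\le(C\varepsilon_0-\kappa/2)\,K\ell^2/\log\ell,$$
which is negative, uniformly on $\mathcal M$, for small $\varepsilon_0$.

The policy uses $K(1+O(1/\log\ell))$ changes. Minimality of $K$ gives $\ell/K\ge2\log\ell-\log\log\ell-C$. Hence
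$$\ell/L^*\ge2\log\ell-\log\log\ell-C.$$

**Part (iv), lower bound on $L^*$.** Put $L=L^*$. By (i) and (ii), $N/2\le L\le2N$ for large $T$. Take a policy with budget $L$ and negative regret on all of $\mathcal M$.

Let $\mathcal S$ be the set of cycles with $\|x_k-x^*\|>1/\ell$, and put $z=\bar{\mathbb E}|\mathcal S|/(L+1)$. By (4),
$$\bar{\mathbb E}\sum_kr_k\le C(L+1)\ell^2(z+\ell^{-1/3})\le C(L+1)\gamma,\qquad\gamma:=\ell^2\Big(z+\frac1{\log\ell}\Big).$$
By (2), $\bar{\mathbb E}T_{\mathcal S}\le C\ell^5$.

Apply (16) to $\mathcal S$, and (15) to the other cycles. Taking expectations gives
$$\ell\le C\log\ell+(L+1)\big[(1-z)\log\gamma+C\big].$$
We have
$$\log\gamma=2\log\ell-\log\log\ell+\log(1+z\log\ell).$$
Since $\gamma\ge\ell$, the last term is at most $z\log\ell\le z\log\gamma$. Thus $(1-z)\log\gamma\le2\log\ell-\log\log\ell$.

Because $L\ge N/2$, both $(\log\ell)/L$ and $\ell/L-\ell/(L+1)$ tend to zero. We conclude that
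$$\ell/L^*\le2\log\ell-\log\log\ell+C,$$
which completes the proof. ∎
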